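# Exact Asymptotics of Neural Network Sieve Estimators: The Loss and the Limit of the Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** The theory of least squares with one-hidden-layer neural networks gives rates of convergence, and it usually sets the weights aside because they are not identifiable. We determine the exact asymptotic loss of a wide sigmoid network with an $\ell_1$ bound on its output weights, in every input dimension $d$ and for every regression function in the interior of the constraint set. The constant is the maximum of a concave entropy over all infinite-width representations of the regression function. For smooth regression functions the empirical distribution of the fitted hidden units converges to a deterministic limit, the representation of maximum entropy. The loss, the inner product of the error with the noise, and the drop in training error are asymptotically in the universal ratio $1:(d+1):(2d+1)$. As a consequence, the loss can be estimated from a single refit.

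*Keywords:* Sieve estimation; Unidentifiability; Weak optimal transport.

## 1. Introduction

Neural networks are a standard tool for regression, and much of their statistical theory concerns least squares with one hidden layer. That theory says how fast the error decreases. It does not say how large the error is, or what happens to the fitted weights. This paper answers both questions.

Consider the model $y_i=f_0(x_i)+\epsilon_i$, $i\le n$, with $x_i\in\mathcal X\subset\mathbb R^d$. Write $\tilde x=(x,1)$ and $\sigma(z)=1/(1+e^{-z})$. Shen, Jiang, Sakhanenko and Lu (2019) studied the sieve
$$
\mathcal F_{r_n}=\Big\{\alpha_0+\sum_{j=1}^{r_n}\alpha_j\sigma(w_j^T\tilde x):\ \sum_{j=0}^{r_n}|\alpha_j|\le V_n,\ \max_j\|w_j\|_1\le M_n\Big\}
$$
and estimators $\hat f_n\in\mathcal F_{r_n}$ satisfying
$$
\mathbb Q_n(\hat f_n)\le\inf_{f\in\mathcal F_{r_n}}\mathbb Q_n(f)+O_p(\eta_n),\qquad \mathbb Q_n(f)=\frac1n\sum_{i=1}^n(y_i-f(x_i))^2 .
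$$
They obtained consistency, a rate in the empirical norm $\|\cdot\|_n$, and a central limit theorem for the average fitted value. They worked with the function rather than its parameters, since the parameters are unidentifiable (Fukumizu, 2003) and so cannot be estimated consistently (Wu, 1981).

For wide networks the loss of identifiability is severe. Let $\Theta=\{\theta\in\mathbb R^{d+1}:\|\theta\|_\infty=1\}$ index the oriented hyperplanes, and put
$$
\phi_\theta(x)=\tfrac12\operatorname{sgn}(\theta^T\tilde x),\qquad R\mu=\int\phi_\theta\,d\mu(\theta).
$$
Let $\mathcal R(g)$ be the set of probability measures $\mu$ on $\Theta$ such that $g=c+R\mu$ almost everywhere on $\mathcal X$ for some $|c|\le\frac12$. The functions with $\mathcal R(g)\ne\emptyset$ form the closed convex hull of the signed indicators of half-spaces. Its gauge $\|g\|_{\mathcal B}$ is the variation of $g$ with respect to half-spaces. By Barron (1993),
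$$
\|g\|_{\mathcal B}\lesssim\int(1+|\zeta|)\,d|F|(\zeta)\quad\text{if } g(x)=\int e^{i\zeta^Tx}dF(\zeta)\text{ on }\mathcal X. \tag{1.1}
$$
If $\|g\|_{\mathcal B}<1$, the set $\mathcal R(g)$ is infinite dimensional, and the population risk does not distinguish its elements.

We work under the following conditions. Here $\tau^2$ is the error variance, and
$$
a=\frac d{2d+1},\qquad D_n=(nV_n^2/\tau^2)^a .
$$

* **(A1)** $\mathcal X$ is a convex body. The $x_i$ are i.i.d. with law $P$, whose density $p$ is positive and Lipschitz on $\mathcal X$. The errors are i.i.d., independent of the design, with mean zero, $\tau>0$, and $\mathbb E|\epsilon|^{2+\lambda}<\infty$ for some $\lambda>2/d$.
* **(A2)** $V_n\to V$, where $\|f_0\|_{\mathcal B}<V\le\infty$. We read $f_0/\infty$ as $0$.
* **(A3)** $D_n=o(n/\log n)$, $r_n/D_n\to\infty$, $M_n\ge n^{d+3}$ and $\eta_n=o(D_n/n)$.

There is no upper bound on the width. For example, $r_n\ge\sqrt n$ suffices when $V_n$ is constant or logarithmic.

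We construct a concave functional $\mathcal E(\mu)$, which we call the entropy of $\mu$. It depends only on $\mu$ and $P$. With $\mathcal E^*=\max\{\mathcal E(\mu):\mu\in\mathcal R(f_0/V)\}$, Theorem 5.1 gives
$$
\|\hat f_n-f_0\|_n^2=(1+o_p(1))\,\frac{\mathcal E^*}{2d+1}\,\frac{\tau^2D_n}{n},\qquad 0<\mathcal E^*<\infty .
$$
Theorem 6.1 shows that the fitted units, weighted by $|\alpha_j|/V_n$, approach the maximizers. For smooth $f_0$ the maximizer is unique on the hyperplanes that cut $\mathcal X$. Thus the noise resolves the unidentifiability: least squares selects the representation of $f_0$ that is best able to fit noise.

Earlier results give bounds on the order of the risk. See Chen and Shen (1998) for sigmoid units, and Parhi and Nowak (2023) and Yang and Zhou (2024) for ReLU units. Chatterjee (2014) expressed the loss of convex least squares through a localized Gaussian width, which must then be evaluated. Exact constants are known for related univariate problems, such as monotone estimation (Durot, 2007) and the taut string (Lifshits and Setterqvist, 2015). Defilippis et al. (2025) derived scaling laws for diagonal and quadratic networks in high dimension. Limits of weight distributions are known when a strictly convex penalty enforces uniqueness (Mei, Montanari and Nguyen, 2018; Sonoda, Ishikawa and Ikeda, 2021). No such penalty is present here. We know of no earlier exact constant, or limit for the weights, for this estimator with $d\ge2$.

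Section 2 develops comparison inequalities for the amount of noise that a representation can fit. Section 3 proves the existence of the entropy, following the pattern of the proofs of Weyl's law and of Zador's quantization theorem (Graf and Luschgy, 2000). Section 4 treats uniqueness of the maximizer. Sections 5 and 6 give the loss and the limit of the weights.

*Notations.* We write $|\cdot|$ for Hilbert norms, $\|\mu\|$ for total variation mass, $\langle\cdot,\cdot\rangle_n$ for the empirical inner product, and $N(u,A)$ for covering numbers. Constants $c,C$ may change from line to line. We often use the identities $1-2a=1/(2d+1)$ and $a(2d+1)=d$.

## 2. Comparison Inequalities

A *feature map* is a bounded Borel map $\phi$ from a Polish space $T$ to a separable real Hilbert space $H$. For a signed measure $\nu$ write $\phi(\nu)=\int\phi\,d\nu$. For a finite measure $\mu$ and $H=\mathbb R^m$, define
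$$
S(\phi,\mu)=\sup\mathbb E\big[2\langle Z,Y\rangle-|Y|^2\big],\qquad Y=\phi(\mathsf M-\mu). \tag{2.1}
$$
The supremum is over pairs $(Z,\mathsf M)$, where $Z$ is standard normal and $\mathsf M$ is a random nonnegative measure with $\|\mathsf M\|=\|\mu\|$ and $\mathbb E\mathsf M=\mu$. For general $H$, also take the supremum over finite-dimensional orthogonal projections of $\phi$. So $S$ is the largest expected reduction in the residual sum of squares available to weights that respond to the noise while keeping the mean $\mu$.

Let $H=\mathbb R^m$, $\vartheta\sim\mu/\|\mu\|$ and $X=\|\mu\|\phi_\vartheta-\phi(\mu)$. Drawing $\vartheta$ from $\mathsf M/\|\mu\|$ couples $Z$ and $X$, with $\mathbb E[X|Z]=\mathbb E[Y|Z]$. Conversely, every coupling gives an admissible $\mathsf M=\|\mu\|\,\mathcal L(\vartheta|Z)$. By Jensen's inequality,
$$
S(\phi,\mu)=m-\inf\mathbb E\big|Z-\mathbb E[X|Z]\big|^2, \tag{2.2}
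$$
where the infimum is over couplings. In particular $S$ depends only on the law of $X$. By gluing couplings, it is continuous in that law for the Wasserstein distance $W_2$. We quote the following description of the optimum.

**Theorem 2.1** (Theorem 1.2 in Gozlan and Juillet, 2020). *The infimum in (2.2) is attained. There is a lower semicontinuous convex function $f^\circ$, with $f^\circ(X)$ integrable, such that*
$$G(z)=\operatorname{argmin}_y\{f^\circ(y)+|y-z|^2\}$$
*is the 1-Lipschitz gradient of a convex function, every optimal coupling has $\mathbb E[X|Z]=G(Z)$, and $\mathbb Ef^\circ(X)=\mathbb Ef^\circ(G(Z))$.*

The last identity is their duality formula, rewritten using the definition of $G$. Part (ii) of the next lemma adapts the divergence count of Meyer and Woodroofe (2000).

**Lemma 2.1.** *(i) $\mathbb EG_i(Z)^2\le\mathbb EZ_iG_i(Z)$ for each $i$. Hence $\mathbb E|G|^2\le\mathbb E\operatorname{tr}\nabla G\le S(\phi,\mu)$.*

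*(ii) If $X$ takes finitely many values, then under an optimal coupling the support of $\mathcal L(X|Z)$ has affine dimension at most $\operatorname{tr}\nabla G(Z)$ almost surely.*

*Proof.* The matrix $\nabla G$ is symmetric with $0\preceq\nabla G\preceq I$, and $\mathbb EG(Z)=0$. The Gaussian Poincaré inequality and integration by parts give
$$
\mathbb EG_i^2\le\mathbb E[(\nabla G)^2]_{ii}\le\mathbb E[\nabla G]_{ii}=\mathbb EZ_iG_i .
$$
Since $S=2\mathbb E\langle Z,G\rangle-\mathbb E|G|^2$, part (i) follows.

The vector $2(Z-G(Z))$ is a subgradient of $f^\circ$ at $G(Z)$, so
$$f^\circ(X)\ge f^\circ(G(Z))+2\langle Z-G(Z),X-G(Z)\rangle .$$
The two sides have the same mean and are therefore equal almost surely. Hence, for almost every $z$, the same vector is a subgradient at every point $y$ of the convex hull of the conditional support. This means $G(z+y-G(z))=y$. So $\nabla G(z)$ is the identity on the directions of that hull. ∎

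The key property is part (b) below. Mourtada (2023) proved a comparison of the same kind for the Wills functional of a set.

**Lemma 2.2.**

*(a) We have $0\le S(\phi,\mu)\le\dim H$ and $S(\phi\oplus\phi',\mu)\le S(\phi,\mu)+S(\phi',\mu)$. The map $\mu\mapsto S(\phi,\mu)$ is nondecreasing and concave, and $S(c\phi,\mu)=S(\phi,c\mu)\le\max(c,1)S(\phi,\mu)$ for $c\ge0$.*

*(b) Suppose $|\phi(\nu)|\le|\phi'(\nu)|$ for all signed $\nu$ with $\nu(T)=0$ that annihilate $k$ given bounded functions. Then $S(\phi,\mu)\le S(\phi',\mu)+k$.*

*(c) Let $T_1,\dots,T_k$ partition $T$, and put $\mu_i=\mu|_{T_i}$ and $\phi^\oplus=\bigoplus_i\phi1_{T_i}$. Then*
$$0\le S(\phi^\oplus,\mu)-\sum_iS(\phi,\mu_i)\le k .$$

*Proof.* We first show that a linear contraction cannot increase $S$. Let $H=\mathbb R^m$ and $\Lambda=\operatorname{diag}(l_1,\dots,l_m)$. The function
$$
S(\Lambda\phi,\mu)=\sup\sum_i\big(2l_i\,\mathbb EZ_iY_i-l_i^2\,\mathbb EY_i^2\big)
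$$
is locally Lipschitz in $l$. Where $l_i>0$, hold an optimizer fixed, so that $\Lambda Y=G(Z)$. The lower right derivative in $l_i$ is then at least $2l_i^{-1}(\mathbb EZ_iG_i-\mathbb EG_i^2)\ge0$. So the function is nondecreasing in each $l_i\ge0$. The singular value decomposition gives the claim in finite dimension. It follows in general, because a finite-rank contraction factors through a finite-dimensional projection.

Together with $W_2$-continuity, this shows that $S(\Pi_j\phi,\mu)\uparrow S(\phi,\mu)$ for any finite-dimensional projections $\Pi_j\uparrow I$. It therefore suffices to prove (a) and (c) in finite dimension.

(a) The first two statements are immediate from (2.1). For monotonicity, add a deterministic measure to $\mathsf M$. For concavity, average optimizers that are functions of the same $Z$. The bound on $S(\phi,c\mu)$ follows from these two properties.

(b) There is a contraction $L$ with $\phi(\nu)=L\phi'(\nu)$ on the stated subspace. On all measures of mass zero, $\phi-L\phi'$ thus takes values in a space $E$ of dimension at most $k$. Hence
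$$S(\phi,\mu)\le S(\Pi_{E^\perp}L\phi',\mu)+k\le S(\phi',\mu)+k .$$

(c) The lower bound follows by combining independent optimizers. For the upper bound, let $\mathsf M$ be optimal for $\phi^\oplus\oplus K(1_{T_i})_{i\le k}$, where $K$ is large. Let $J$ and $J'$ be the contributions of the two summands to (2.1). By (b),
$$J+J'\ge S(\phi^\oplus,\mu)\ge J .$$
Since $J'\le k$, we get $J\ge S(\phi^\oplus,\mu)-k$. Put $W_i=\mathsf M(T_i)$ and $w_i=\|\mu_i\|$. Since $J'\ge0$, Cauchy–Schwarz gives $\sum_i\mathbb E(W_i-w_i)^2\le4k/K^2$.

Let $\pi_i$ be the normalization of $\mathbb E[(1-w_i/W_i)_+\mathsf M|_{T_i}]$, a measure of mass $\mathbb E(W_i-w_i)_+=\mathbb E(w_i-W_i)_+$. Then
$$
\mathsf M_i'=\min(1,w_i/W_i)\,\mathsf M|_{T_i}+(w_i-W_i)_+\pi_i
$$
has mass $w_i$ and mean $\mu_i$. It differs from $\mathsf M|_{T_i}$ by $|W_i-w_i|$ in total variation. So $J\le\sum_iS(\phi,\mu_i)+o(1)$ as $K\to\infty$. ∎

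The $W_2$-continuity and the increasing limit have two further consequences. Jensen's inequality holds for arbitrary mixtures of measures of equal mass. Also, $S(\phi,\cdot)$ is weakly lower semicontinuous when $\phi$ is continuous. We shall use two triangle inequalities:
$$
\sqrt{S(\phi+\phi',\mu)}\le\sqrt{S(\phi,\mu)}+\sqrt{S(\phi',\mu)}, \tag{2.3}
$$
$$
\sqrt{S(\phi,\mu+\mu')}\le\sqrt{S(\phi,\mu)}+\sqrt{S(\phi,\mu')}+3. \tag{2.4}
$$
For (2.3), apply (a) and (b) to $|h+h'|^2\le(1+\beta)|h|^2+(1+1/\beta)|h'|^2$ and optimize over $\beta$. For (2.4), put $\mu$ and $\mu'$ on disjoint copies of $T$, then use (2.3) and (c).

We also need entropy bounds. Say that $A\subset H$ has *size* $t$ if, for a fixed constant $C_0$,
$$\sup_{h\in A}|h|^2\le C_0t,\qquad N(u,A)\le C_0\big(1+(t/u^2)^d\big)\quad(u>0).$$
Contractions preserve size, and $cA$ has size $c^2t$. The next lemma is proved in the Appendix.

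**Lemma 2.3.**

*(a) A union of $k$ sets of size $b$ has size $bk^{1/d}$. For every finite measure $Q$ on $\mathbb R^{d+1}$, the functions $\omega\mapsto\frac12\operatorname{sgn}(\theta^T\omega)$ form a set of size $\|Q\|$ in $L^2(Q)$.*

*(b) Let $A\subset\mathbb R^m$ have size $t$, and let $Z$ have independent centered 1-sub-Gaussian coordinates. Then*
$$\mathbb E\sup_{h\in4\operatorname{conv}(\pm A)}\big(2\langle Z,h\rangle-|h|^2\big)\le Ct^a .$$
*If also $t\ge1$ and $\sup_A|h|^2\le\beta t^{2a}$ with $\beta\le1$, the bound improves to $C\beta^{1/(2d+3)}t^a$. The same bounds hold for $S(\phi,\mu)$, with $A=\|\mu\|\phi(T)$.*

*(c) Suppose $\mu$ is carried by $k$ cubes of dimension $d$ and side $s$, on each of which $|\phi_v-\phi_{v'}|^2\le b|v-v'|$. Then $S(\phi,\mu)\le k+C(bsk^{1/d}\|\mu\|^2)^a$.*

## 3. Existence of the Entropy

We begin with a model for the units near one hyperplane. A *profile* is a bounded, compactly supported Borel function $q\ge0$ on $\mathbb R^d$. Put $\|q\|=\int|y||q(y)|dy$ and $\rho_q(v)=\int|v^Ty|q(y)dy$. For $v\in\mathbb R^d$ define
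$$
\psi_v(y,z)=\tfrac12\big[\operatorname{sgn}(z+v^Ty)-\operatorname{sgn}z\big]\in L^2(q(y)\,dy\,dz).
$$
We write $\psi^q$ when the profile matters.

To allow both orientations, give $(v,\pm1)$ the feature $\pm\psi_v$. For $\nu=(\nu_+,\nu_-)$ on $\mathbb R^d\times\{\pm1\}$, let $[\nu]=\nu_+-\nu_-$. All measures in this model have compact support. Since $|\psi_v-\psi_{v'}|^2=\rho_q(v-v')$,
$$
\langle\psi(\nu),\psi(\nu')\rangle=-\tfrac12\iint\rho_q(v-v')\,d[\nu](v)\,d[\nu'](v') \tag{3.1}
$$
whenever $[\nu]$ and $[\nu']$ have mass zero. By Lemma 2.2(b), translating $\mu$ changes $S(\sqrt t\psi,\mu)$ by at most $1$. Dilating its support by $L$ is the same as replacing $t$ by $tL$.

The first lemma says that separated groups of units fit noise almost independently. For a closed cube $Q$, let $|\cdot|_*$ be the norm dual to that of the Sobolev space $H^{d+1}(Q)$.

**Lemma 3.1.** *Let $Q_1,\dots,Q_k$ be copies of a cube. Let $\phi$ be a feature map on the disjoint union of the sets $Q_i\times\{\pm1\}$, odd in the sign. Suppose that*
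$$
\Big||\phi(\nu)|^2-\sum_i|\phi(\nu_i)|^2\Big|\le C_1\sum_i|[\nu_i]|_*^2 \tag{3.2}
$$
*whenever every restriction $[\nu_i]$ annihilates the polynomials of degree at most $d+1$. If $\max_i\|\mu_i\|\le C_2$, then*
$$\Big|S(\sqrt t\phi,\mu)-\sum_iS(\sqrt t\phi,\mu_i)\Big|\le k\,e(t),$$
*where $e(t)=o(t^a)$ depends only on $C_1$, $C_2$ and the cube. Condition (3.2) holds in the following cases.*

*(i) The kernel $\langle\phi_v,\phi_{v'}\rangle$ is smooth on $Q_i\times Q_j$ for all $i\ne j$.*

*(ii) $\phi=\psi^q$ with $q$ smooth, and the $Q_i$ are translates of $[0,1]^d$ by distinct points of $(1+\beta)\mathbb Z^d$, $\beta>0$. Here $C_1$ does not depend on $k$.*

*Proof.* Consider the feature map $\Delta:(v,\pm1)\mapsto\pm\delta_v$ into the dual of $H^{d+1}(Q)$. In the dual of $H^d(Q)$ its range has size $1$, because $H^d(Q)\subset C^{1/2}(Q)$. The embedding $H^{d+1}\subset H^d$ is compact. So for each $\kappa>0$, the first dual norm is at most $\kappa$ times the second on a subspace of finite codimension. Lemmas 2.2(b) and 2.3(b) give $S(\sqrt t\Delta,\mu_i)\le C(\kappa^2t)^a+C_\kappa$. Hence this quantity is $o(t^a)$, uniformly in $\mu_i$.

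By (3.2), each of $\phi$ and $\phi^\oplus$ is dominated by the direct sum of the other with $\sqrt{C_1}\Delta^\oplus$, subject to $Ck$ linear constraints. Lemma 2.2 now gives the conclusion.

For a smooth kernel $K$,
$$\Big|\iint K\,d\nu\,d\nu'\Big|\le C\|K\|_{C^{2d+2}}|\nu|_*|\nu'|_* .$$
This proves (i). In case (ii), $\rho_q$ is homogeneous of degree one. It is smooth away from $0$, as one sees by moving rotations of $v$ onto $q$. In (3.1) we may subtract from the kernel on $Q_i\times Q_j$ its Taylor polynomial of degree $d+1$. The remainder has $C^{2d+2}$ norm at most $C_\beta(1+\operatorname{dist}(Q_i,Q_j))^{-d-1}$, which is summable over the lattice. ∎

For $u=(u_+,u_-)\in[0,\infty)^2$, let $F(t;q,u)$ be the supremum of $S(\sqrt t\psi^q,\mu)$ over measures on $[0,1]^d\times\{\pm1\}$ with masses $u_\pm$. Let $F^0(t;q,u)$ be the value at the uniform measure.

**Lemma 3.2.** *For every profile $q$, the limits*
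$$\Phi(q,u)=\lim_{t\to\infty}t^{-a}F(t;q,u)=\lim_{t\to\infty}t^{-a}F^0(t;q,u)$$
*exist and agree. In $u$, the function $\Phi$ is continuous, concave, nondecreasing, symmetric, and homogeneous of degree $2a$. In $q$, it is nondecreasing, homogeneous of degree $a$, and determined by $\rho_q$. Moreover,*
$$
|\Phi(q,u)-\Phi(q',u)|\le C\|q-q'\|^a|u|^{2a}. \tag{3.3}
$$

*Proof.* Lemma 2.3(b) gives $F\le C(t\|q\||u|^2)^a$. Since $q\le q'+|q-q'|$, Lemma 2.2 shows that $t^{-a}F$ and $t^{-a}F^0$ satisfy (3.3). We may therefore assume that $q$ is smooth.

Fix $t$, $\beta>0$ and a measure $\mu$ admissible for $F$. Add up the translates of $\mu$ by $(1+\beta)i$, $i\in\{0,\dots,k-1\}^d$. By Lemma 3.1 the sum has value at least $k^d[S(\sqrt t\psi,\mu)-1-e(t)]$.

Now average this sum over a uniform shift in $[0,1+\beta)^d$. By concavity the value drops by at most $1$. The average has densities at most $u_\pm$, and it is supported in $[0,L]^d$ for every $L\ge k(1+\beta)+1$. By scaling, the measure with densities $u_\pm$ on $[0,L]^d$ has value $F^0(tL^{2d+1})$. Use monotonicity, let $L\to\infty$ with $k$ maximal, and take the supremum over $\mu$. This gives
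$$
\liminf_{t'\to\infty}\frac{F^0(t')}{t'^a}\ge(1+\beta)^{-d}\,\frac{F(t)-1-e(t)}{t^a}.
$$
Take the upper limit in $t$, and then let $\beta\to0$. Since $F^0\le F$, the two limits exist and agree. The listed properties follow from Lemma 2.2, (2.4) and (3.1). ∎

We now pass to the whole of $\Theta$. Let $\bar p$ be the density on $\mathbb R^{d+1}$ of $\varrho\tilde x$, where $x\sim P$ and $\varrho$ is independent and uniform on $[1,2]$. We identify $\phi_\theta\in L^2(P)$ with $\frac12\operatorname{sgn}(\theta^T\omega)\in L^2(\bar p)$, which preserves inner products.

For $\theta$ on a face $|\theta_j|=1$, define the profile $q_\theta(y)=\bar p(\omega)$, where $\omega$ is the vector orthogonal to $\theta$ whose coordinates other than the $j$th are $y$. This profile describes the design on the hyperplane $\theta$. If the absolutely continuous part of $\mu$ has density $m$ with respect to surface measure, the *entropy* of $\mu$ is
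$$
\mathcal E(\mu)=\frac12\int_\Theta\Phi\big(q_\theta,(m(\theta),m(-\theta))\big)\,d\theta. \tag{3.4}
$$
Write $S_t(\mu)=S(\sqrt t\phi,\mu)$. By Lemmas 2.2 and 2.3,
$$
\text{replacing }\bar p\text{ by }\bar p'\text{ changes }S_t(\mu)\text{ by at most }C\big(t\|\bar p-\bar p'\|_1\|\mu\|^2\big)^a. \tag{3.5}
$$

**Theorem 3.1.** *Let $\bar p\ge0$ be any bounded, compactly supported Borel function. For every finite measure $\mu$ on $\Theta$,*
$$t^{-a}S_t(\mu)\to\mathcal E(\mu)\qquad(t\to\infty).$$
*If $\mu_t\to\mu$ weakly, then $\limsup t^{-a}S_t(\mu_t)\le\mathcal E(\mu)$. The functional $\mathcal E$ is concave and weakly upper semicontinuous.*

*Proof. Reduction to smooth $\bar p$.* For fixed $y$ and $v$ uniform on a face, $v^Ty$ has density at most $C/|y|$. Hence $\int\|q_\theta-q'_\theta\|d\theta\le C\|\bar p-\bar p'\|_1$. By (3.3) and Hölder's inequality, $\mathcal E$ changes by $o(1)$ under mollification of $\bar p$, uniformly for bounded $\|\mu\|$. By (3.5), so does $t^{-a}S_t$. We may thus assume that $\bar p$ is smooth.

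The kernel $\langle\phi_\theta,\phi_{\theta'}\rangle$ is then smooth wherever $\theta\ne\pm\theta'$. Indeed, a linear change of variables that makes $\theta^T\omega$ and $\theta'^T\omega$ two of the coordinates moves all dependence onto $\bar p$. So Lemma 3.1(i) applies to any finite family of disjoint *cells* $Q\cup-Q$, where each $Q$ is a closed cube of a common side in a face $\theta_j=1$.

*One cell.* Let $Q=\theta_Q+[0,s]^d$. Use the coordinates $y$ as above and $z=\theta_Q^T\omega$, whose Jacobian is one. If $\nu$ is carried by the cell and $[\nu]$ has mass zero, then $\phi(\nu)=\psi(\nu)$ as functions of $(y,z)$. They vanish for $|z|>\sqrt d\,s|y|$. Elsewhere,
$$|\bar p-q_{\theta_Q}(y)|\le Cs\,1\{|y|\le C\}.$$
Therefore, for $\mu_Q$ carried by the cell,
$$
\big|S_t(\mu_Q)-S(\sqrt t\,\psi^{q_{\theta_Q}},\mu_Q)\big|\le1+C(ts^2\|\mu_Q\|^2)^a. \tag{3.6}
$$
Summed over $O(s^{-d})$ cells of bounded total mass, the last term is $O(s^at^a)$ by Hölder's inequality. If $\mu_Q$ has masses $s^du_\pm$, the second value in (3.6) is at most
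$$F(ts;q_{\theta_Q},s^du)=t^a\big(s^d\Phi(q_{\theta_Q},u)+o(1)\big),$$
with asymptotic equality when $\mu_Q$ is uniform.

*Upper bound.* Partition the faces into dyadic cubes of side $s$, symmetrically under $\theta\mapsto-\theta$. Shrink each concentrically by the factor $1-\beta$. The gaps can be covered by finitely many equal cubes of total volume $O(\beta)$. By Lemma 2.3(c), the part of $\mu_t$ in the gaps has value at most $C\beta^{1/(2d+1)}t^a+O(1)$.

For each closed shrunken cube $Q'\subset Q$ we have $\limsup\mu_t(Q')\le\mu(Q)$. Apply (2.4), Lemma 3.1 and (3.6), and let $\beta\to0$. We obtain
$$
\limsup t^{-a}S_t(\mu_t)\le\sum_{\text{cells}}s^d\,\Phi\big(q_{\theta_Q},s^{-d}(\mu(Q),\mu(-Q))\big)+Cs^a .
$$
As $s\to0$, the averages $s^{-d}\mu(Q)$ converge almost everywhere to $m$. Their $2a$th powers are uniformly integrable, since $2a<1$. So the right side tends to $\mathcal E(\mu)$.

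*Lower bound.* By monotonicity we may discard the singular part of $\mu$. Approximate $m$ in $L^1$ by functions $m'$ that are constant on the cubes of finitely many disjoint cells of small side $s$, and zero elsewhere. Lemma 3.1 and (3.6) give $\liminf t^{-a}S_t(m')\ge\mathcal E(m')-Cs^a$. The approximation error is controlled by (2.4) and Lemma 2.3(b), and $\mathcal E(m')\to\mathcal E(m)$ by uniform integrability.

Concavity is inherited from $\Phi$. Upper semicontinuity follows from the two limit statements by a diagonal argument. ∎

## 4. Uniqueness

Call a profile *nondegenerate* if it is bounded below by a positive constant on some open ball. Choose a closed ball $B\not\ni0$ inside that ball. If $\nu$ is a signed measure of mass zero on $\mathbb R^d$, the derivative of $\psi(\nu)(y,\cdot)$ is the image of $\nu$ under $v\mapsto-v^Ty$. Plancherel's theorem gives, for each $j\ge1$,
$$
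|\psi(\nu)|^2=\frac1{2\pi}\iint\frac{|\hat\nu(\zeta y)|^2}{\zeta^2}q(y)\,d\zeta\,dy\ \ge\ c_j\int_{jB}|\hat\nu|^2. \tag{4.1}
$$
Since $\hat\nu$ is analytic, $\psi(\nu)=0$ forces $\nu=0$.

**Lemma 4.1.** *If $q$ is nondegenerate, then $\Phi(q,u)\ge c|u|^{2a}$, and $\Phi(q,\cdot)$ is strictly increasing in each coordinate.*

*Proof.* For the lower bound we may decrease $q$ to a smooth nondegenerate profile. Take a nonzero function $b$ on $[0,1]^d$, with $|b|\le1$, that annihilates the polynomials of degree at most $d+1$. Let $b_i$ be its translates by $2i$, $i\in\{0,\dots,k-1\}^d$. On $[0,2k]^d$ use the random density
$$1+\beta\sum_i\operatorname{sgn}\langle Z,\psi(b_i)\rangle\,b_i .$$
By (3.2) and (4.1), its value in (2.1) is at least $k^d(c\beta-C\beta^2)$. Hence $\Phi(q,(1,0))>0$, which gives the lower bound. Finally, a concave, nondecreasing, unbounded function on $[0,\infty)$ is strictly increasing. ∎

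**Lemma 4.2.** *If $q$ is nondegenerate, then $\Phi(q,\cdot)$ is strictly concave on $[0,\infty)^2$.*

*Proof.* Suppose $\Phi$ is affine on a segment with endpoints $u^1\ne u^2$. The function $\Phi^{1/(2a)}$ is quasiconcave, positive and homogeneous of degree one, hence concave. Since $1/(2a)>1$, $\Phi$ must be constant on the segment. By Lemma 4.1 the coordinates of $u^1-u^2$ have opposite signs, so
$$c_0:=(u^1_+-u^1_-)-(u^2_+-u^2_-)\ne0 .$$
We show that optimizers for $u^1$ and $u^2$ are sparse and have nearly equal features, and that this forces $c_0=0$.

Let $L$ be a large integer. Let $\lambda_L$ be the uniform measure of mass $L^d$ on the midpoints of a fine subdivision of the unit cubes of $[0,L]^d$. By lower semicontinuity and Lemma 3.2, the subdivision can be chosen so that
$$S(\psi,u^l\lambda_L)=(\Phi(q,u^l)+o(1))L^d\quad(l=1,2),\qquad|\psi(\lambda_L-\mathrm{Leb}_{[0,L]^d})|\le1 .$$
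The features of the grid points span a finite-dimensional space. Let $\mathsf M^1,\mathsf M^2$ be optimizers, written as functions of the same $Z$, with corresponding $Y^1,Y^2$. Their average is admissible for the midpoint of the segment. Its value exceeds the average of their values by $\frac14\mathbb E|Y^1-Y^2|^2$. Hence
$$
\mathbb E|Y^1-Y^2|^2=o(L^d). \tag{4.2}
$$
The features $\psi_v$ of the grid points are linearly independent by (4.1). Lemma 2.1 therefore shows that each $\mathsf M^l$ has $O(L^d)$ atoms in expectation.

*The mass does not concentrate.* Fix $l$ and drop it from the notation. Call a unit cube heavy if its $\mathsf M$-mass exceeds $1/\beta$. The random set $\mathcal H$ of heavy cubes has at most $C\beta L^d$ elements, so its Shannon entropy is at most $C\beta\log(1/\beta)L^d$. Let $L^du''$ be the pair of expected masses in heavy cubes.

Talagrand (1996) proved that $W_2^2(\nu,N(0,I))\le2\,\mathrm{KL}(\nu\,\|\,N(0,I))$. Apply this to the conditional laws of $Z$ given $\mathcal H$. We obtain $Z'$, standard normal given $\mathcal H$, with $\mathbb E|Z-Z'|^2\le C\beta\log(1/\beta)L^d$. Also $\mathbb E|Y|^2\le CL^d$ by Lemma 2.1. Replacing $Z$ by $Z'$ and conditioning on $\mathcal H$ gives
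$$
S(\psi,u\lambda_L)\le\mathbb E\,S\big(\psi,\mathbb E[\mathsf M|\mathcal H]\big)+C\sqrt{\beta\log(1/\beta)}\,L^d .
$$
Split $\mathbb E[\mathsf M|\mathcal H]=\mu'+\mu''$ into its light and heavy parts. Lemma 2.3(c) gives $S(\psi,\mu'')\le C\beta^{1/(2d+1)}L^d$. Concavity gives $\mathbb ES(\psi,\mu')\le F(L^{2d+1};q,u-u'')$. By (2.4), every limit point of $u''$ as $L\to\infty$ satisfies
$$\Phi(q,u)\le\Phi(q,u-u'')+o(1)\qquad(\beta\to0).$$
Strict monotonicity now yields
$$
\lim_{\beta\to0}\limsup_{L\to\infty}|u''|=0. \tag{4.3}
$$

*A local limit.* Translate $\mathsf M^1,\mathsf M^2$ by $-W$, where $W$ is independent and uniform on $[0,L]^d$. For the translated measures, the expected mass and the expected number of atoms in a set $A$ are at most $C\,\mathrm{Leb}(A)$. Along a subsequence they therefore converge jointly in law, in the vague topology, to random measures $\mathsf L^1,\mathsf L^2$ with locally finite supports. By (4.3), local masses are uniformly integrable, so $\mathbb E\mathsf L^l_\pm=u^l_\pm\mathrm{Leb}$. Thus $\nu_\infty=[\mathsf L^1]-[\mathsf L^2]$ is purely atomic and has mean $c_0\mathrm{Leb}$.

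Let $\chi$ be a Schwartz function whose Fourier transform is supported in some $jB$. Put
$$\nu=[\mathsf M^1]-[\mathsf M^2]-c_0\mathrm{Leb}_{[0,L]^d}-b_L\delta_0,$$
where $b_L=O(L^d)$ makes the mass zero. Since $\psi_0=0$, (4.1) and (4.2) give $\mathbb E\int|\chi*\nu|^2=o(L^d)$. So $\chi*\nu(W)\to0$ in probability. The last two terms of $\nu$ contribute $o_p(1)$ to this quantity, because $\int\chi=0$ and $\chi$ decays rapidly. The bound on expected masses controls the tails, and we conclude that $\chi*\nu_\infty(0)=0$ almost surely.

Fix $\chi_0$ with spectrum in $B$ and $\chi_0(0)=1$. Apply the conclusion to its integer dilates and their rational translates. By continuity, almost surely
$$\int\chi_0(j(v_0-v))\,d\nu_\infty(v)=0\qquad\text{for all }j\ge1,\ v_0\in\mathbb R^d.$$
Since $\int(1+|v|)^{-d-1}d|\nu_\infty|<\infty$ almost surely, dominated convergence gives $\nu_\infty(\{v_0\})=0$ for every $v_0$. Hence $\nu_\infty=0$, contradicting $c_0\ne0$. ∎

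Let $\Theta_0$ be the open set of hyperplanes that meet the interior of $\mathcal X$. Its complement is the union of the closed sets $\Theta_\pm=\{\theta:\pm\theta^T\tilde x\ge0\text{ on }\mathcal X\}$, whose units act as constants. The profile $q_\theta$ vanishes for almost every $\theta\notin\Theta_0$. It is nondegenerate on $\Theta_0$, locally uniformly.

The set $\mathcal R(g)$ is convex and weakly compact. So, when it is nonempty, $\mathcal E^*(g)=\max_{\mathcal R(g)}\mathcal E$ is attained on a compact set $\mathcal M^*(g)$. If $\|g\|_{\mathcal B}<1$ and $\kappa=\|g'-g\|_{\mathcal B}/(1-\|g\|_{\mathcal B})\le1$, then $g'=(1-\kappa)g+\kappa g''$ with $\|g''\|_{\mathcal B}\le1$. Hence
$$
\text{for each }\mu\in\mathcal R(g)\text{ there is }\mu'\in\mathcal R(g')\text{ with }\mu'\ge(1-\kappa)\mu. \tag{4.4}
$$
In particular $\mathcal E^*$ is locally Lipschitz on the open unit ball of $\|\cdot\|_{\mathcal B}$.

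**Theorem 4.1.** *Let $\|g\|_{\mathcal B}<1$. Then $0<\mathcal E^*(g)<\infty$, and the following hold.*

*(i) The absolutely continuous parts of all maximizers have the same density $m^*$ on $\Theta_0$.*

*(ii) Every maximizer has $\min\{\mu(\Theta_+),\mu(\Theta_-)\}=0$.*

*(iii) Suppose $g$ has a representation as in (1.1) with*
$$\int(1+|\zeta|^2)\,d|F|(\zeta)<\infty. \tag{4.5}$$
*Then every maximizer equals $m^*(\theta)d\theta$ on $\Theta_0$.*

*Proof.* The uniform law on $\Theta$ represents $0$, and adding a positive multiple of it strictly increases $\mathcal E$. Since $\|g\|_{\mathcal B}<1$, some element of $\mathcal R(g)$ contains such a multiple, so $\mathcal E^*(g)>0$. Finiteness follows from Lemma 2.3(b), and (i) from Lemma 4.2. Equal masses on $\Theta_+$ and $\Theta_-$ cancel in $R\mu$ and could be replaced by uniform mass. This proves (ii).

For (iii), let $\mu$ be a maximizer. We first exclude atoms at $\theta\in\Theta_0$. By Fubini's theorem there is an interior point $x$ on this hyperplane such that the other hyperplanes through $x$ have $\mu$-measure zero. The part of $R\mu$ that does not come from $\pm\theta$ is continuous at $x$. Since $g$ is continuous, $\mu\{\theta\}=\mu\{-\theta\}$. Such atoms cancel, so they vanish as in (ii).

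Now suppose that $\mu_2=\mu|_K\ne0$ for a compact null set $K=-K\subset\Theta_0$. Put $\mu_1=\mu-\mu_2$. We spread out $\mu_2$ with a random affine map. Fix an interior point $x_0$ and let
$$Ax=x_0+(1-C_1\beta)(x-x_0)+\beta U\tilde x,$$
where the $d\times(d+1)$ matrix $U$ has independent entries uniform on $[-1,1]$. For large $C_1$ and small $\beta$ we have $A\mathcal X\subset\mathcal X$. Let $A^*$ be the map on $\Theta$ with $\phi_{A^*\theta}=\phi_\theta\circ A$, and use the same symbol for its action on measures. Then $\mu^\beta=\mathbb EA^*\mu$ represents $g^\beta=\mathbb E[g\circ A]$.

By (1.1), the variation of $e^{i\zeta^TAx}-e^{i\zeta^Tx}$ is at most $C(1+|\zeta|)\beta|\zeta|$. This is immediate when $\beta|\zeta|>1$. Otherwise, factor out $e^{i\zeta^Tx}$ and multiply the other factor by a smooth cutoff; each of its derivatives is then $O(\beta|\zeta|)$. So $\|g^\beta-g\|_{\mathcal B}\le C\beta$, and
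$$
\mathcal E(\mu^\beta)\le\mathcal E^*(g)+C\beta. \tag{4.6}
$$

On the other hand, the image of $P$ under $A$ is within $C\beta$ of $P$ in total variation. By (3.5), Theorem 3.1 and concavity,
$$\mathcal E(\mathbb EA^*\mu_1)\ge\mathcal E(\mu_1)-C\beta^a=\mathcal E^*(g)-C\beta^a .$$
The map $A^*$ moves points by at most $C\beta$. For $\theta\in K$, the first $d$ coordinates of $\theta$ are bounded away from zero in norm, so $A^*\theta$ has density at most $C\beta^{-d}$. As $\mu_2$ has no atoms, $\mathbb EA^*\mu_2$ has a density that is uniformly $o(\beta^{-d})$.

Let $s_2$ be the sum of this density at $\theta$ and $-\theta$. Define $s_1$ in the same way from the absolutely continuous part of $\mathbb EA^*\mu_1$. The support of $s_2$ shrinks to $K$, and $\mu_1(K)=0$, so the integral of $s_1$ over that support tends to zero. Hence, for any fixed $C_2$, the set $\{s_2\ge C_2s_1\}$ carries all but $o(1)$ of $\int s_2$.

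If $C_2$ is large, Lemma 4.1 shows that adding $\mathbb EA^*\mu_2$ raises the integrand of (3.4) by at least $cs_2^{2a}$ on this set. The total gain is at least $c(\sup s_2)^{2a-1}$, which is of larger order than $\beta^{d(1-2a)}=\beta^a$. This contradicts (4.6). ∎

## 5. Exact Rate of Convergence

We return to the regression problem and assume (A1)–(A3). In the lemmas we rescale so that $\tau=1$, and write $t=nV_n^2$, $D=t^a$ and $g=f_0/V$.

For a probability measure $\mu$ and $|c|\le\frac12$, let $h(\mu,c)\in\mathbb R^n$ be the vector of values of $V_n(c+R\mu)-f_0$ at the design points. These vectors form a polytope $\mathcal C_n$, which almost surely contains $0$ for large $n$. Put
$$
J_e(h)=2\langle e,h\rangle-|h|^2,\qquad\Psi(e)=\max_{h\in\mathcal C_n}J_e(h).
$$
If $h$ is the vector of $f-f_0$, then $J_\epsilon(h)=n[\mathbb Q_n(f_0)-\mathbb Q_n(f)]$. Comparing $h$ with $h/2$ shows that
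$$
h\in\mathcal C_n,\ J_e(h)\ge0\quad\Longrightarrow\quad|h|^2\le4\Psi(e). \tag{5.1}
$$

Every network in $\mathcal F_{r_n}$ corresponds to a point of $\mathcal C_n$. Indeed, if $\xi$ is standard logistic and $e_{d+1}$ is the last unit vector, then
$$
\alpha\sigma(w^T\tilde x)=\frac\alpha2+|\alpha|\,\mathbb E\phi_{\vartheta}(x),\qquad\vartheta=\frac{\operatorname{sgn}(\alpha)w+\xi e_{d+1}}{\|\operatorname{sgn}(\alpha)w+\xi e_{d+1}\|_\infty}. \tag{5.2}
$$
Mix the laws of these $\vartheta$ with weights $|\alpha_j|/V_n$. Put mass $|\alpha_0|/V_n$ at $\operatorname{sgn}(\alpha_0)e_{d+1}$, and split the unused mass equally between $\pm e_{d+1}$. This represents the network, with $c=\sum_{j\ge0}\alpha_j/(2V_n)$. For $\hat f_n$, call the resulting measure $\tilde\mu_n$ and the resulting vector $\hat h$.

The next three lemmas remove the effects of the sampled design, the error distribution and the finite width. Let $S_t^n$ be defined like $S_t$, with the empirical measure $P_n$ in place of $P$.

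**Lemma 5.1.** *We have $\sup_{\|\mu\|=1}|S_t^n(\mu)-S_t(\mu)|=o_p(D)$.*

*Proof.* Let $\ell=D^{-1/d}$, so that $t\ell=D^2$. Fix a small $\beta$. Take nested dyadic partitions of $\Theta$ with sides comparable to $\ell/\beta$ and $\beta\ell$. Let $\theta'$ and $\theta''$ be the centers of the coarse and fine cubes containing $\theta$, and write
$$\phi_\theta=\phi_{\theta'}+(\phi_{\theta''}-\phi_{\theta'})+(\phi_\theta-\phi_{\theta''}).$$
We treat the three feature maps, each multiplied by $\sqrt t$, under both $P$ and $P_n$.

The first has rank at most $C\beta^dD$.

On each fine cube, the third vanishes outside a slab of $P$-measure $O(\beta\ell)$. Since $n\ell/\log n\to\infty$, Bernstein's inequality gives the same bound under $P_n$ for all slabs, with probability tending to one. Apply Lemma 2.3(a) to each slab and then to the union. The range of this map has size $t$ and squared radius at most $C\beta D^2$. Its value is therefore at most $C\beta^{1/(2d+3)}D$.

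The second takes $k\le C_\beta D$ values $\chi_j$, and $\sum_j\chi_j(x)^2\le C_\beta D\ell$ for every $x$. Let $\Gamma$ and $\Gamma_n$ be the Gram matrices of the $\sqrt t\chi_j$ under $P$ and $P_n$. In Frobenius norm,
$$\mathbb E\|\Gamma_n-\Gamma\|_F^2\le t^2n^{-1}(C_\beta D\ell)^2=C_\beta^2D^6/n .$$
So, for fixed $\kappa>0$, only $O_p(D^2/n)=o_p(D)$ eigenvalues of $\Gamma_n-\Gamma$ exceed $\kappa D^2$ in modulus. Orthogonally to their eigenvectors, the difference of the two quadratic forms is dominated by the feature map sending the $j$th fine cube to $\sqrt\kappa D\,e_j\in\mathbb R^k$. The range of this map has size $\kappa D^2k^{1/d}\le C_\beta\kappa t$. By Lemma 2.2, the values of the second map under $P$ and $P_n$ differ by at most $C_\beta\kappa^aD+o_p(D)$.

Combine these bounds using (2.3). Let $n\to\infty$, then $\kappa\to0$, then $\beta\to0$. ∎

**Lemma 5.2.** *For every $\beta>0$, all large $n$ and every design, $\epsilon$ can be coupled with a standard normal vector $Z$ so that*
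$$\mathbb E\sup\big\{|J_\epsilon(h)-J_Z(h)|:\ h\in\mathcal C_n,\ \max(J_\epsilon(h),J_Z(h))\ge0\big\}\le\beta D,$$
*provided $0\in\mathcal C_n$. Moreover $\mathbb E\Psi(Z)\le CD$.*

*Proof.* The symmetric convex set $\mathcal K=4V_n\operatorname{conv}\{(\phi_\theta(x_i))_{i\le n}\}$ contains $\mathcal C_n$. Let $\Psi_0(e)=\max_{\mathcal K}J_e$. Evaluating at $\pm\kappa h$ gives
$$
2|\langle e,h\rangle|\le\kappa|h|^2+\Psi_0(e)/\kappa\qquad(h\in\mathcal K,\ 0<\kappa\le1). \tag{5.3}
$$
In particular $\Psi_0(e+e')\le2\Psi_0(e)+2\Psi_0(e')$.

We claim that, for i.i.d. centered $e_i$ with $\|e_i\|_{2+\lambda}\le s$,
$$
\mathbb E\Psi_0(e)\le Cs^{2-2a}(nV_n^2)^a. \tag{5.4}
$$
Since $\Psi_0$ is convex, we may symmetrize and condition on the $|e_i|$. Split the coordinates into $I_0=\{|e_i|\le s\}$ and $I_j=\{2^{j-1}s<|e_i|\le2^js\}$, and maximize separately on each set. By Lemma 2.3, $I_j$ contributes at most $C(2^js)^{2-2a}(|I_j|V_n^2)^a$. Also $\mathbb E|I_j|\le Cn2^{-j(2+\lambda)}$. The series converges because $\lambda>2/d$, which proves (5.4).

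By (5.1), (5.3) and (5.4), it suffices to make $\mathbb E\Psi_0(\epsilon-Z)/D$ arbitrarily small. Using (5.4) once more, we may truncate and standardize, and so assume that the errors are bounded.

Any $n$ points of $\mathbb R^d$ can be ordered so that each half-space separates $O(n^{1-1/d})$ consecutive pairs (Chazelle and Welzl, 1989). Cut this ordering into blocks of $k$ points. Couple the blocks independently and identically, using the quantile coupling of their sums. By the central limit theorem with convergence of moments,
$$s_k:=\Big\|k^{-1/2}\sum_{i\in\text{block}}(\epsilon_i-Z_i)\Big\|_{2+\lambda}\to0\qquad(k\to\infty).$$
Let $\Pi$ average within complete blocks and vanish on the leftover coordinates. Apply (5.4) to each of the $k$ subsamples formed by one position in every block. This gives
$$\mathbb E\Psi_0(\Pi(\epsilon-Z))\le Ck(s_k/\sqrt k)^{2-2a}(t/k)^a=Cs_k^{2-2a}D .$$

The vectors $(I-\Pi)V_n(\phi_\theta(x_i))_i$ form a set of size $t$. Their squared norms are at most $Ctkn^{-1/d}=Ck(D/n)^{1/d}D^2$. Since $J_{(I-\Pi)e}(h)\le J_e((I-\Pi)h)$, Lemma 2.3(b) gives $\mathbb E\Psi_0((I-\Pi)e)=o(D)$ for $e=\epsilon$ and for $e=Z$. Let $n\to\infty$ and then $k\to\infty$. ∎

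**Lemma 5.3.** *We have $J_\epsilon(\hat h)=\Psi(\epsilon)-o_p(D)$.*

*Proof.* Let $h(\mu,c)$ attain $\Psi(\epsilon)$. At the design points, each $\phi_\theta$ is the average of two features whose hyperplanes miss the design. So assume that $\mu$ charges only such hyperplanes.

We use the stratified sampling of Makovoz (1996). Let $k=\lfloor r_n/4\rfloor$. By Lemma 2.3(a), $\Theta$ splits into $k$ sets $T_j$ of $\|\cdot\|_n$-diameter at most $Ck^{-1/(2d)}$. Draw $\lceil k\mu(T_j)\rceil$ independent points from $\mu(\cdot|T_j)$, and share the mass $\mu(T_j)$ equally among them. The resulting measure $\mu'$ has mean $\mu$ and at most $2k$ atoms, each draw having weight at most $1/k$. The expected decrease in $J_\epsilon$ is
$$t\,\mathbb E\|R\mu'-R\mu\|_n^2\le Ctk^{-1-1/d}=CD(D/k)^{1+1/d}=o(D).$$
Off its hyperplane,
$$c+\phi_\theta=(\tfrac12+c)1\{\theta^T\tilde x>0\}-(\tfrac12-c)1\{\theta^T\tilde x<0\}.$$
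So some threshold network with at most $r_n$ units and output norm at most $V_n$ comes within $o(D)$ of $\Psi(\epsilon)$.

With probability tending to one, every $\tilde x_i$ is at distance at least $n^{-d-3/2}$ from the span of any $d$ others, by a union bound. For a realizable sign pattern $(s_i)$, the polyhedron $\{w:s_iw^T\tilde x_i\ge1\text{ for all }i\}$ then has a vertex $w$ with $|w|\le Cn^{d+3/2}$. The unit $\sigma(nw^T\tilde x)$ is admissible, and it is within $e^{-n}$ of the indicator at every design point. Replacing the indicators by these units has negligible effect. Finally, $n\eta_n=o(D)$. ∎

**Lemma 5.4.** *We have $\Psi(\epsilon)/D\xrightarrow{p}\mathcal E^*(g)$. For every weak neighborhood $\mathcal O$ of $\mathcal M^*(g)$, $\mathbb P(\tilde\mu_n\in\mathcal O)\to1$.*

*Proof.* By passing to subsequences, we may condition on a design sequence along which Lemma 5.1 holds deterministically. By the Glivenko–Cantelli theorem for VC classes, we may also assume that $\sup_{\theta,\theta'}|(P_n-P)\phi_\theta\phi_{\theta'}|\to0$. We first take Gaussian noise $Z$.

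Let $\mu^*\in\mathcal M^*(g)$. By (4.4) there are $\mu_n\in\mathcal R(f_0/V_n)$ with $\mu_n\ge(1-o(1))\mu^*$. Every vector $Y$ admissible in the definition of $S_t^n(\mu_n)$ lies in $\mathcal C_n$. Hence, by Theorem 3.1,
$$\mathbb E\Psi(Z)\ge S_t^n(\mu_n)\ge(\mathcal E^*(g)-o(1))D .$$
The gradient of $\Psi$ is twice the maximizer. So (5.1) and the Poincaré inequality give $\operatorname{Var}\Psi(Z)\le CD$. Thus $\Psi(Z)\ge(\mathcal E^*(g)-o_p(1))D$. Also, for some constant $K$, with probability tending to one every $h\in\mathcal C_n$ with $J_Z(h)\ge0$ has $|h|^2\le KD$.

For a closed convex set $\mathcal U$ of probability measures, define
$$\Psi_{\mathcal U}(Z)=\sup\{J_Z(h(\mu,c)):\ \mu\in\mathcal U,\ |c|\le\tfrac12,\ |h(\mu,c)|^2\le KD\}.$$
If the constraint set is empty, this is $-\infty$. Otherwise it is $2\sqrt{KD}$-Lipschitz in $Z$, and so within $O_p(\sqrt D)$ of its mean.

Take a measurable pair $(\mathsf M,c)$ within $1$ of the supremum, with mean $(\bar\mu_n,\bar c_n)$. The constant direction contributes at most $1$ to the expected value, so
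$$\mathbb E\Psi_{\mathcal U}(Z)\le S_t^n(\bar\mu_n)+2 .$$
By convexity, $\bar\mu_n\in\mathcal U$ and
$$\|\bar c_n+R\bar\mu_n-f_0/V_n\|_n^2\le KD/t\to0 .$$
Every weak limit point of $\bar\mu_n$ therefore lies in $\mathcal U\cap\mathcal R(g)$. Lemma 5.1 and Theorem 3.1 give
$$
\limsup\mathbb E\Psi_{\mathcal U}(Z)/D\le\max_{\mathcal U\cap\mathcal R(g)}\mathcal E, \tag{5.5}
$$
where the maximum over the empty set is $-\infty$.

Taking $\mathcal U$ to be all probability measures proves $\Psi(Z)/D\to\mathcal E^*(g)$. Next, take $\mathcal O$ open and cover its complement by finitely many closed balls, in the bounded Lipschitz metric, that miss $\mathcal M^*(g)$. For each ball the right side of (5.5) is below $\mathcal E^*(g)$. So there is $\kappa>0$ such that, with probability tending to one,
$$J_Z(h(\mu,c))\ge(\mathcal E^*(g)-\kappa)D\quad\Longrightarrow\quad\mu\in\mathcal O .$$
Lemma 5.2, with $\beta$ arbitrarily small, transfers both conclusions to $\epsilon$, with $\kappa/2$ in place of $\kappa$. Lemma 5.3 then gives the statement about $\tilde\mu_n$. ∎

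We can now state the first main result, for general $\tau$.

**Theorem 5.1** (Exact loss). *Under (A1)–(A3), with $\mathcal E^*=\mathcal E^*(f_0/V)\in(0,\infty)$,*
$$
\frac n{\tau^2D_n}\Big(\|\hat f_n-f_0\|_n^2,\ \ \langle\epsilon,\hat f_n-f_0\rangle_n,\ \ \mathbb Q_n(f_0)-\mathbb Q_n(\hat f_n)\Big)\ \xrightarrow{p}\ \frac{\mathcal E^*}{2d+1}\,\big(1,\ d+1,\ 2d+1\big).
$$

*Proof.* Rescale so that $\tau=1$. The third limit is given by Lemmas 5.3 and 5.4. For fixed $s>0$, Lemma 5.4 applied to the errors $s\epsilon_i$ gives $\Psi(s\epsilon)/D\to s^{2-2a}\mathcal E^*$. Moreover,
$$
2(s-1)\langle\epsilon,\hat h\rangle=J_{s\epsilon}(\hat h)-J_\epsilon(\hat h)\le\Psi(s\epsilon)-\Psi(\epsilon)+o_p(D).
$$
Letting $s\to1$ from both sides gives $\langle\epsilon,\hat h\rangle/D\to(1-a)\mathcal E^*$. Finally, $|\hat h|^2=2\langle\epsilon,\hat h\rangle-J_\epsilon(\hat h)$, so $|\hat h|^2/D\to(1-2a)\mathcal E^*$. ∎

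**Remark 5.1.** For least squares in a correctly specified linear model, the three quantities are equal. Here their ratio depends on $d$ but not on $f_0$, $V$, the design or the error law. For $d=1$, the factor $3$ parallels a known identity for Brownian motion with parabolic drift, whose mean maximum is three times the second moment of the location of that maximum (see Janson, 2013).

Since the ratio is universal, the loss can be estimated without knowing $\Phi$. We use data perturbation in the manner of Breiman (1992) and Ye (1998).

**Corollary 5.1.** *Let $z_1,\dots,z_n$ be independent standard normal variables, independent of the data and of $\hat f_n$. Let $\hat f_n^+$ be a sieve estimator computed from the responses $y_i+z_i$. Put $\hat\tau^2=\mathbb Q_n(\hat f_n)$ and*
$$\hat L_n=\frac{\hat\tau^{2-2a}(1+\hat\tau^2)^a}{d+1}\,\langle z,\hat f_n^+-\hat f_n\rangle_n .$$
*Under (A1)–(A3), $\hat L_n/\|\hat f_n-f_0\|_n^2\xrightarrow{p}1$.*

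*Proof.* In the original units, Lemma 5.4 gives
$$\Psi(\epsilon+sz)/(nV_n^2)^a\xrightarrow{p}(\tau^2+s^2)^{1-a}\mathcal E^* .$$
The argument of Theorem 5.1, applied at $s=1$, yields
$$n\langle z,\hat f_n^+-f_0\rangle_n/(nV_n^2)^a\xrightarrow{p}(1-a)(\tau^2+1)^{-a}\mathcal E^* .$$
By independence, $n\langle z,\hat f_n-f_0\rangle_n=O_p(\sqrt{D_n})$. Also $\hat\tau^2\to\tau^2$ in probability. Compare with Theorem 5.1. ∎

## 6. Convergence of the Parameters

Take any measurable admissible parametrization $(\hat\alpha_j,\hat w_j)$ of $\hat f_n$. For $j\ge1$ put $\hat\theta_j=\operatorname{sgn}(\hat\alpha_j)\hat w_j/\|\hat w_j\|_\infty$, with an arbitrary value if $\hat w_j=0$. Put $\hat\theta_0=\operatorname{sgn}(\hat\alpha_0)e_{d+1}$. The distribution of the fitted units is
$$\hat\mu_n=\frac1{V_n}\sum_{j=0}^{r_n}|\hat\alpha_j|\,\delta_{\hat\theta_j}.$$

**Theorem 6.1** (Limit of the weights). *Assume (A1)–(A3).*

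*(i) For every fixed $L$,*
$$\frac1{V_n}\sum_{j\ge1}|\hat\alpha_j|\,1\{\|\hat w_j\|_\infty\le L\}\xrightarrow{p}0 .$$

*(ii) The bounded Lipschitz distance from $\hat\mu_n$ to $\mathcal M^*(f_0/V)$ tends to zero in probability.*

*(iii) If $V=\infty$, or if $f_0$ satisfies (4.5), then for every continuous $\chi$ with compact support in $\Theta_0$,*
$$\frac1{V_n}\sum_{j=1}^{r_n}|\hat\alpha_j|\,\chi(\hat\theta_j)\ \xrightarrow{p}\ \int\chi(\theta)\,m^*(\theta)\,d\theta .$$
*The density $m^*$ depends only on $f_0/V$ and $P$.*

*Proof.* The sets $\Theta_\pm$ are closed. Lemma 5.4 and Theorem 4.1(ii) therefore give
$$\min\{\tilde\mu_n(\Theta_+),\tilde\mu_n(\Theta_-)\}\xrightarrow{p}0 .$$
If $\|w\|_\infty\le L$, the law of $\vartheta$ in (5.2) gives each of $\Theta_+$ and $\Theta_-$ mass at least $c_L>0$. The unused mass was split equally between these sets. This proves (i), and it shows that the unused mass tends to zero.

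For the remaining units, $\mathbb E|\vartheta-\hat\theta_j|\le C/L$. So $\hat\mu_n-\tilde\mu_n\to0$ in the bounded Lipschitz metric, and Lemma 5.4 gives (ii). Part (iii) follows from Theorem 4.1(iii). ∎

**Remark 6.1.** Condition (4.5) holds for every function that is smooth near $\mathcal X$, and in particular for every finite sigmoid network. So even when $f_0$ has two hidden units, a wide fit does not recover them. Its units have a deterministic limit, but that limit has a density. This agrees with Wu (1981): the limit is a canonical representative of $f_0$, which need not be the parameter that generated the data.

When $V_n\to\infty$, the limit does not depend on $f_0$, and in several cases it has a simple description.

**Corollary 6.1.** *Assume (A1)–(A3) with $V=\infty$, and let $I(\theta)=\Phi(q_\theta,(1,1))^{2d+1}$. Then*
$$\mathcal E^*=\frac12\Big(\int_\Theta I\Big)^{1/(2d+1)},$$
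*and $\hat\mu_n$ converges weakly, in probability, to the law with density $I/\int I$.*

*Suppose in addition that $d=1$, or that $P$ is uniform on a planar convex body, or that $P$ is uniform on an ellipsoid. Then this limit is the law of the randomly oriented hyperplane through $d$ independent points drawn from $P$.*

*Proof.* By symmetry and concavity,
$$\Phi(q,u)\le\Phi(q,(1,1))\big(\tfrac{u_++u_-}2\big)^{2a}.$$
Hölder's inequality bounds $\mathcal E$ by the stated value. The even density $I/\int I$ attains this value and represents $0$. It has mass one on $\Theta_0$, so by Theorem 4.1(i) it is the only maximizer. Theorem 6.1(ii) gives the convergence.

Regard $\Phi$ as a function of $\rho_q$. Apply Theorem 3.1 with $\bar p(y,z)=q(y)1\{|z|\le C\}$, for large $C$. On the face $\theta=(v,1)$, this reproduces the features $\psi^q$ up to rank one. Take constant densities on a small parallelepiped $A[0,1]^d$ and on its antipode. We obtain $\Phi(\rho_q\circ A,|\det A|u)=|\det A|\,\Phi(\rho_q,u)$. By homogeneity, for every invertible $A$, replacing $\rho_q$ by $\rho_q\circ A$ multiplies $\Phi^{2d+1}$ by $|\det A|$.

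A change of variables shows that the hyperplane through $d$ independent points has density proportional to
$$\int|\det(y_1,\dots,y_d)|\prod_{i=1}^dq_\theta(y_i)\,dy_i .$$
This is a constant multiple of the volume of the convex body with support function $\rho_{q_\theta}$. So it transforms in the same way. In the listed cases, the restrictions of $p$ to the hyperplanes in $\Theta_0$ are affinely equivalent up to constant factors. The norms $\rho_{q_\theta}$ are then linear images of one norm, and the two densities are proportional. ∎

## 7. Discussion

We have identified the first-order behavior of the wide neural network sieve estimator. One variational problem, the maximization of (3.4) over the representations of $f_0/V$, determines both the loss and the limit of the weights. The homogeneity of its value in the noise level gives the ratio $1:(d+1):(2d+1)$.

Corollary 5.1 makes this ratio usable for inference. For each fixed $f_0$ and $0<\beta<1$, the ball $\{f:\|f-\hat f_n\|_n^2\le(1+\beta)\hat L_n\}$ covers $f_0$ with probability tending to one. With $1-\beta$ in place of $1+\beta$, the coverage tends to zero.

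The results have several limits. They concern approximate global minimizers and the empirical norm, and they make no claim about a particular training algorithm. The function $\Phi$ is characterized by Lemma 3.2, but we have no closed form for it. The lower bound on $M_n$ is used only in Lemma 5.3 and is probably far from necessary. Widths of exact order $D_n$ would need a different analysis, since the limit on the number of units may then matter at first order.

Lemmas 2.1 and 2.2 hold for arbitrary feature maps. It would be natural to apply them to ReLU networks with weight decay, and to other least squares problems over convex hulls.

## Appendix

This appendix proves the entropy bounds of Section 2.

*Proof of Lemma 2.3.* (a) For the union, a single ball suffices when $u^2\ge C_0b$. Otherwise $Ck(b/u^2)^d$ balls suffice.

The functions $\operatorname{sgn}(\theta^T\omega)$ produce $O(j^d)$ sign patterns on any $j$ points of $\mathbb R^{d+1}$. The packing lemma of Haussler (1995), in the form given in Matoušek (1999, Chapter 5), states that a set system with shatter function $O(j^d)$ has $\beta$-packings of cardinality $O(\beta^{-d})$ for the symmetric-difference distance under any probability measure. Apply it to the positive and negative sets, placed on two copies of the space. This gives $N(u,A)\le C(1+(\|Q\|/u^2)^d)$.

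(b) We use the convex hull theorem (Carl, 1997; see also van der Vaart and Wellner, 1996, Theorem 2.6.9). If a subset $A$ of a Hilbert space has radius at most $\varrho$ and $N(u,A)\le C(\varrho/u)^w$ for $u\le\varrho$, then
$$\log N(u,\operatorname{conv}(\pm A))\le C'(\varrho/u)^{2w/(w+2)},$$
where $C'$ depends only on $C$ and $w$.

Put $s^2=\varrho^{w/(w+1)}$, and let $U$ be the supremum of $\langle Z,h\rangle$ over $h\in4\operatorname{conv}(\pm A)$ with $|h|\le s$. Dudley's entropy integral gives
$$(\mathbb EU^2)^{1/2}\le C\varrho^{w/(w+2)}s^{2/(w+2)}=Cs^2 .$$
By convexity, $\langle Z,h\rangle\le U\max(1,|h|/s)$ on the whole hull. The supremum in the lemma is therefore at most $2U+U^2/s^2$, whose mean is at most $C\varrho^{w/(w+1)}$.

Taking $w=2d$ and $\varrho\asymp\sqrt t$ gives the first bound. For the second, one ball covers $A$ when $u^2\ge\beta t^{2a}$. For smaller $u$,
$$N(u,A)\le C(t/u^2)^d(\beta t^{2a}/u^2).$$
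So we may take $w=2d+2$ and $\varrho^w=\beta t^{d+2a}$. Since $d+2a=a(2d+3)$, this gives $C\beta^{1/(2d+3)}t^a$. The bounds for $S$ follow because $Y$ in (2.1) lies in $2\,\overline{\operatorname{conv}}(\pm A)$.

(c) On each cube, subtract from $\phi$ its value at the center. This does not change $\phi(\nu)$ when $\nu$ gives mass zero to each cube. The new range is a union of $k$ sets of size $bs$. Apply (a), (b) and Lemma 2.2(b). ∎

## References

Barron, A. R. (1993). Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Trans. Inform. Theory* **39** 930–945.

Breiman, L. (1992). The little bootstrap and other methods for dimensionality selection in regression: X-fixed prediction error. *J. Amer. Statist. Assoc.* **87** 738–754.

Carl, B. (1997). Metric entropy of convex hulls in Hilbert spaces. *Bull. London Math. Soc.* **29** 452–458.

Chatterjee, S. (2014). A new perspective on least squares under convex constraint. *Ann. Statist.* **42** 2340–2381.

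Chazelle, B. and Welzl, E. (1989). Quasi-optimal range searching in spaces of finite VC-dimension. *Discrete Comput. Geom.* **4** 467–489.

Chen, X. and Shen, X. (1998). Sieve extremum estimates for weakly dependent data. *Econometrica* **66** 289–314.

Defilippis, L., Xu, Y., Girardin, J., Troiani, E., Erba, V., Zdeborová, L., Loureiro, B. and Krzakala, F. (2025). Scaling laws and spectra of shallow neural networks in the feature learning regime. arXiv:2509.24882.

Durot, C. (2007). On the $L_p$-error of monotonicity constrained estimators. *Ann. Statist.* **35** 1080–1104.

Fukumizu, K. (2003). Likelihood ratio of unidentifiable models and multilayer neural networks. *Ann. Statist.* **31** 833–851.

Gozlan, N. and Juillet, N. (2020). On a mixture of Brenier and Strassen theorems. *Proc. London Math. Soc.* **120** 434–463.

Graf, S. and Luschgy, H. (2000). *Foundations of Quantization for Probability Distributions.* Springer.

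Haussler, D. (1995). Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *J. Combin. Theory Ser. A* **69** 217–232.

Janson, S. (2013). Moments of the location of the maximum of Brownian motion with parabolic drift. *Electron. Commun. Probab.* **18**.

Lifshits, M. and Setterqvist, E. (2015). Energy of taut strings accompanying Wiener process. *Stochastic Process. Appl.* **125** 401–427.

Makovoz, Y. (1996). Random approximants and neural networks. *J. Approx. Theory* **85** 98–109.

Matoušek, J. (1999). *Geometric Discrepancy.* Springer.

Mei, S., Montanari, A. and Nguyen, P.-M. (2018). A mean field view of the landscape of two-layer neural networks. *Proc. Natl. Acad. Sci. USA* **115** E7665–E7671.

Meyer, M. and Woodroofe, M. (2000). On the degrees of freedom in shape-restricted regression. *Ann. Statist.* **28** 1083–1104.

Mourtada, J. (2023). Universal coding, intrinsic volumes, and metric complexity. arXiv:2303.07279.

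Parhi, R. and Nowak, R. D. (2023). Near-minimax optimal estimation with shallow ReLU neural networks. *IEEE Trans. Inform. Theory* **69** 1125–1140.

Shen, X., Jiang, C., Sakhanenko, L. and Lu, Q. (2019). Asymptotic properties of neural network sieve estimators. arXiv:1906.00875.

Sonoda, S., Ishikawa, I. and Ikeda, M. (2021). Ridge regression with over-parametrized two-layer networks converge to ridgelet spectrum. In *Proceedings of AISTATS*.

Talagrand, M. (1996). Transportation cost for Gaussian and other product measures. *Geom. Funct. Anal.* **6** 587–600.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes.* Springer.

Wu, C.-F. (1981). Asymptotic theory of nonlinear least squares estimation. *Ann. Statist.* **9** 501–513.

Yang, Y. and Zhou, D.-X. (2024). Nonparametric regression using over-parameterized shallow ReLU neural networks. *J. Mach. Learn. Res.* **25**.

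Ye, J. (1998). On measuring and correcting the effects of data mining and model selection. *J. Amer. Statist. Assoc.* **93** 120–131.
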